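# Minimax Rates of Image Noise Level Estimation From Overlapping Low-Rank Blocks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Noise level estimators based on principal component analysis (PCA) assume that the blocks of the noise-free image lie in a proper subspace. We determine, up to logarithmic factors, the best accuracy that any method can reach under this assumption in white Gaussian noise. If all $L\times L$ blocks of an $n\times n$ image lie in an unknown subspace of dimension $r<L^2$, and $L\le n/8$, the minimax relative error of the noise variance is $1/n+r/n^2+(r/(Ln))^{3/2}$. For $N$ blocks of $M$ pixels lying in a hyperplane, this is $N^{-1/2}+(M/N)^{3/4}$, whereas the error of the smallest PCA eigenvalue is at least of order $(M/N)^{1/2}$. In $d$ dimensions, $3/4$ is replaced by $(d+1)/(2d)$. For planar images, we also give a polynomial-time estimator that uses neither the block size nor the rank. When $L\le n/\ln^8 n$ and the signal-to-noise ratio is polynomially bounded, it attains the minimax rate up to logarithms and an arbitrarily small loss in the exponent $3/2$.**

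*Index Terms*—**Additive white noise, annihilating filter, estimation, minimax rate, principal component analysis.**

## I. INTRODUCTION

Denoising and many other image processing tasks require the noise variance, which usually has to be estimated from the noisy image itself. This is hardest for textures, where no area is homogeneous. Pyatykh, Hesser, and Zheng [1] replaced homogeneity by redundancy: they assumed that the $M$-pixel blocks of the noise-free image lie in a proper subspace. Treating the $N$ blocks as a random sample and keeping $M$ fixed, they showed that the smallest eigenvalue of the block covariance matrix has relative error $O(N^{-1/2})$.

They also pointed out a conflict. Complicated textures become redundant only in large blocks, but the estimate deteriorates as the blocks grow. How much of this loss is due to PCA, and how much is unavoidable? Three groups of results bear on this question.

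1) *Eigenvalue methods.* Later work improved the selection of blocks [2] and corrected the bias of the smallest eigenvalue by using more of the spectrum [3], [4]. It gives no lower bounds for arbitrary estimators.

2) *Minimax theory for other signal classes.*

   a) Median estimators go back to [5]. For a signal with $s$ nonzero coefficients out of $\nu$ in a known basis, the optimal relative error is $\nu^{-1/2}+s/(\nu(1+\log_+(s^2/\nu)))$ [6].

   b) For a known signal distribution with covering complexity $s$ in $\mathbb R^\nu$, the worst-case error is $\nu^{-1/2}+s/\nu$ up to logarithms [7].

   An image whose blocks lie in a hyperplane has about $\sqrt{MN}$ degrees of freedom. Both rates therefore suggest an error of about $\sqrt{M/N}$.

3) *Signals satisfying unknown difference equations.* Denoising and detection are studied in [8], and nearly optimal results for one-dimensional signals are given in [9]. These papers concern the signal rather than the noise level.

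We show that $\sqrt{M/N}$ is not the limit. Our results are:

1) the minimax rate, up to logarithms, for square images, every block side up to one eighth of the image side, and every deficient rank;
2) the corresponding rate in every dimension $d\ge2$, for ranks from $M/2$ to $M-1$;
3) a polynomial-time estimator for planar images that adapts to the block size and the rank and comes arbitrarily close to the optimal exponents, under mild restrictions on the block size and the signal-to-noise ratio.

Subsection II-A explains the origin of the rate. Subsections II-B–II-E contain the model, the theorems, and the estimators. Section III compares them with PCA, and Sections IV and V give the discussion and the conclusion. The theorems are proved in the appendices.

## II. METHOD

### A. Idea of the Method

This subsection is heuristic. If the $L\times L$ blocks of an $n\times n$ image lie in a hyperplane, then some $L\times L$ filter annihilates the image. The spectrum of the image therefore lies on the curve where the frequency response of that filter vanishes.

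This curve consists of about $L^2$ simple arcs, each passing through about $n/L$ of the $n^2$ frequencies. A relative excess of power on one arc becomes visible at the level $(n/L)^{-1/2}$. Stronger arcs can be found and discarded, while weaker arcs are confused with noise. The texture can thus imitate a relative change of the noise variance of about
$$\frac{L^2\cdot(n/L)\cdot(n/L)^{-1/2}}{n^2}=\Big(\frac Ln\Big)^{3/2}.$$
Examining frequencies one at a time loses the factor $(n/L)^{-1/2}$ and gives $L/n\approx\sqrt{M/N}$.

### B. Image Block Model

Let $[n]=\{0,\dots,n-1\}$ and $\Lambda=\ln n$. We observe
$$\mathbf y=\mathbf x+\sigma\mathbf z$$
on $[n]^d$, where $\mathbf x$ is a deterministic real image and $\mathbf z$ has independent $\mathcal N(0,1)$ entries. The image contains $N=(n-L+1)^d$ overlapping blocks with side $L$ and $M=L^d$ pixels.

*Assumption 1:* All blocks of $\mathbf x$ lie in an unknown subspace of $\mathbb R^M$ of dimension $r$, where $1\le r<M$.

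This is the assumption of [1], where $r$ is written as $M-m$. The minimax risk is
$$R_d(n,L,r)=\inf_{\hat\sigma^2}\ \sup_{\mathbf x,\sigma}\ \mathbf E\,\big|\hat\sigma^2/\sigma^2-1\big|.$$
The supremum is over all $\sigma>0$ and all $\mathbf x$ satisfying Assumption 1.

Throughout, $\|\cdot\|$ is the Euclidean norm and $n\ge n_0$. The positive constants $c$, $C$, and $n_0$ depend only on $d$ and, where these occur, on the parameters $k$ and $\kappa$ of Theorem 3.

### C. Minimax Rates

*Theorem 1:* Let $d=2$, $2\le L\le n/8$, $1\le r<L^2$, and
$$\Phi=\frac r{n^2}+\Big(\frac r{Ln}\Big)^{3/2}.$$
Then
$$c\Big(\frac1n+\frac{\Phi}{\Lambda^4}\Big)\le R_2(n,L,r)\le C\Big(\frac1n+\Lambda\Phi\Big).\tag{1}$$
Moreover, for every estimator there is an admissible pair $(\mathbf x,\sigma)$ with $\|\mathbf x\|\le n^2\sigma$ for which the relative error is at least the left side of (1) with probability at least $1/3$.

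All three terms are needed. Apart from logarithms, $1/n$ dominates when $r\le\min(n,Ln^{1/3})$, and $r/n^2$ dominates when $n\le r\le L^3/n$. The last term dominates in the remaining cases.

*Theorem 2:* Let $d\ge2$, $2\le L\le n/8$, and $M/2\le r<M$. Then
$$c\Big(n^{-d/2}+\frac{(L/n)^{(d+1)/2}}{\Lambda^{d+2}}\Big)\le R_d(n,L,r)\le C\Big(n^{-d/2}+\Lambda\,(L/n)^{(d+1)/2}\Big).$$

Up to logarithms, this rate is $N^{-1/2}+(M/N)^{(d+1)/(2d)}$. The exponent is $3/4$ for images and $2/3$ for volumes.

### D. Structure of Redundant Images

Consider images on a cube $[n']^d$. For a nonzero real filter $g$ on $[\ell]^d$, let
$$(C_g\mathbf x)_t=\sum_a g_ax_{t+a},\qquad t\in[n'-\ell+1]^d.$$
The adjoint of $C_g$ is multiplication by a nonzero polynomial. Hence $C_g$ has full row rank.

For $\theta=(g,\zeta_1,\dots,\zeta_s)$ with $\zeta_j\in\mathbb C^d$, define, in multi-index notation,
$$V_\theta=\ker C_g+\operatorname{span}\{(\operatorname{Re}\zeta_j^t)_t,\ (\operatorname{Im}\zeta_j^t)_t:\ j=1,\dots,s\}.$$

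*Lemma 1:* Under the conditions of Theorem 1, let
$$n'=\lfloor n/2\rfloor,\qquad \ell=\min(L,\lfloor 2r/L\rfloor+1),\qquad s=4r.\tag{2}$$
If $\mathbf x$ satisfies Assumption 1, then its restriction to $[n']^2$ lies in the closure of $\bigcup_\theta V_\theta$.

In other words, the spectrum consists of a curve of degree $O(r/L)$ and $O(r)$ points. These two parts produce the two terms of $\Phi$.

The upper bounds in Theorems 1 and 2 are attained by
$$\hat\sigma^2_{\rm LS}=(n'-\ell+1)^{-d}\,\inf_\theta\ \operatorname{dist}^2\big(\mathbf y|_{[n']^d},V_\theta\big).\tag{3}$$
We use the parameters (2) for Theorem 1, and $(n',\ell,s)=(n,L,0)$ for Theorem 2.

### E. Polynomial-Time Algorithm

Estimator (3) depends on $L$ and $r$ and requires a nonconvex search. For $d=2$, both drawbacks can be avoided by taking the median of a periodogram after deleting curved strips of frequencies. Fix an integer $k\ge2$.

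*1) Periodogram.* Let $q=\lfloor n/\Lambda^2\rfloor$. Put $w_0(t)=\exp(-\Lambda^2(t-n/4)^2/n^2)$ for $|t-n/4|\le n/8$, and $w_0(t)=0$ otherwise. Define
$$w(t)=\frac{w_0(t)}{\big(q\sum_{j\in\mathbb Z}w_0(t+jq)^2\big)^{1/2}},\qquad \hat y(\omega)=\sum_t w(t_1)w(t_2)e^{-i\omega\cdot t}y_t.$$
We use the frequencies in $\Omega=(2\pi/q)\mathbb Z^2\cap(0,\pi/2)^2$, so $|\Omega|\asymp n^2/\Lambda^4$.

The sum of $w^2$ over each residue class modulo $q$ equals $1/q$. Consequently, the $\hat z(\omega)$, $\omega\in\Omega$, are independent circular complex Gaussians, and $|\hat z(\omega)|^2$ is exponential with mean 1.

*2) Strips.* Give $\omega$ the coordinates $(u,v)=(\tan(\omega_1/2),\tan(\omega_2/2))\in(0,1)^2$. A *strip* is a nonempty set
$$S=\{\omega\in\Omega:\ u\in I,\ p_1(u)<v<p_2(u)\},$$
where $I$ is an interval or a point, and $p_1,p_2$ are polynomials of degree less than $k$. Single points and $\Omega$ itself are strips. The penalty of a strip is
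$$\gamma_S=\big\lceil\sqrt{(2k+5)\Lambda|S|}\,\big\rceil.$$

*3) Deletion.* For $s\ge0$, let $Y_\omega(s)=\mathbf 1\{|\hat y(\omega)|^2\le s\}$. Consider the linear program
$$T(s)=\max\Big\{\sum_\omega a_\omega\big(Y_\omega(s)-\tfrac12\big)-\sum_S c_S\gamma_S\Big\}\tag{4}$$
with constraints
$$c_S\ge0,\qquad a_\omega=1-\sum_{S\ni\omega}c_S\ge0,\qquad \sum_\omega a_\omega\ge|\Omega|/2.$$
The function $T$ is nondecreasing. It is negative below the smallest periodogram value and positive at the largest one.

**Algorithm 1** StripMedian

**Input:** Image $\mathbf y$, integer $k\ge2$. **Output:** Estimate $\hat\sigma_k^2$.

1) Compute $|\hat y(\omega)|^2$ for all $\omega\in\Omega$.
2) List all strips.
3) Find the smallest periodogram value $\hat s$ with $T(\hat s)\ge0$.
4) **return** $\hat s/\ln2$.

A boundary polynomial matters only through its position in an arrangement of $|\Omega|$ hyperplanes in $\mathbb R^k$. Hence there are at most $Cn^{4k+2}$ strips, and they can be listed in $n^{O(k)}$ operations [10]. The coefficients of (4) have $O(\Lambda)$ bits. The algorithm therefore needs $n^{O(k)}$ arithmetic operations and evaluations of elementary functions.

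*Theorem 3:* Let $d=2$, and fix $k\ge2$ and $\kappa>0$. Each of the following statements holds with probability at least $1-n^{-6}$.

a) For an arbitrary image $\mathbf x$, we have $\hat\sigma_k^2\ge(1-C\Lambda^3/n)\sigma^2$.

b) If $\|\mathbf x\|\le n^\kappa\sigma$ and Assumption 1 holds for some $L\le n/\Lambda^8$ and $r<L^2$, then
$$\Big|\frac{\hat\sigma_k^2}{\sigma^2}-1\Big|\le C\Lambda^{13}\Big(\frac1n+\frac r{n^2}+\Big(\frac r{Ln}\Big)^{3/2-1/k}\Big).\tag{5}$$

## III. COMPARISON WITH PCA

Let $\tilde\lambda_M$ be the smallest eigenvalue of the sample covariance matrix of all blocks of $\mathbf y$. The following bounds use standard arguments.

*Proposition 1:* Let $2\le L\le n/8$.

a) For $\mathbf x=0$, we have $\mathbf E|\tilde\lambda_M/\sigma^2-1|\ge c\sqrt{M/N}$.

b) Suppose that one observes $N$ independent noisy vectors in $\mathbb R^M$ whose noise-free parts lie in an unknown hyperplane. Then every estimator has worst-case expected relative error at least $c\sqrt{M/N}$.

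*Proof:* a) Let $\sigma=1$, let $\mathbf h$ be the constant unit vector, and let $Q$ be the average of $(\mathbf h^{\rm T}\mathbf y_t)^2$ over the blocks $\mathbf y_t$. Then $\mathbf EQ=1$ and $\tilde\lambda_M\le NQ/(N-1)$.

The correlation of $\mathbf h^{\rm T}\mathbf y_t$ and $\mathbf h^{\rm T}\mathbf y_{t'}$ is at least $2^{-d}$ when $\|t-t'\|_\infty\le L/2$. Hence $\operatorname{var}Q\ge cM/N$. A Gaussian quadratic form has kurtosis at most 15, so Hölder's inequality gives
$$\mathbf E(1-Q)_+=\tfrac12\mathbf E|Q-1|\ge c\sqrt{M/N}.$$
Finally, $\mathbf E(1-\tilde\lambda_M)_+\ge\mathbf E(1-Q)_+-1/(N-1)$.

b) Let $\delta=\frac14\sqrt{M/N}$, and draw $\mathbf h$ uniformly from $\{\pm M^{-1/2}\}^M$. Compare Gaussian samples with covariances $I$ and $I-\delta\mathbf h\mathbf h^{\rm T}$. They belong to the model with noise variances $1$ and $1-\delta$. With $\mathbf h'$ an independent copy of $\mathbf h$, their $\chi^2$ divergence satisfies
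$$1+\chi^2=\mathbf E\big(1-\delta^2(\mathbf h^{\rm T}\mathbf h')^2\big)^{-N/2}\le\mathbf Ee^{N\delta^2(\mathbf h^{\rm T}\mathbf h')^2}\le(7/8)^{-1/2}.$$
No test can therefore distinguish them reliably. ∎

TABLE I. RELATIVE ERROR FOR $d=2$ AND $r=M-1$, UP TO LOGARITHMS

| Block size $M$ | Smallest eigenvalue (lower bound) | Minimax rate |
|---|---|---|
| $N^{1/3}$ | $N^{-1/3}$ | $N^{-1/2}$ |
| $N^{1/2}$ | $N^{-1/4}$ | $N^{-3/8}$ |
| $N^{2/3}$ | $N^{-1/6}$ | $N^{-1/4}$ |

## IV. DISCUSSION

The overlap of blocks is a source of information. For the block sizes in Table I, one image with about $N$ pixels allows a polynomially smaller worst-case error than $N$ independent blocks, although these contain $M$ times as many noise samples.

Theorem 3 also gives a provable rule for selecting an image region. Fix a side length $n_1$ with $\sqrt n\le n_1\le n$, and suppose that some $n_1\times n_1$ subimage satisfies the conditions of part b). Its position is unknown, and the rest of the image is arbitrary. Apply Algorithm 1 to all subimages of this size and take the minimum. By part a) and a union bound, the result satisfies (5), with $n_1$ in place of $n$, with probability at least $1-2n_1^{-2}$.

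The results have three limitations.

1) The logarithmic factors in the upper and lower bounds do not match.
2) For $d\ge3$, we treat neither ranks below $M/2$ nor efficient computation.
3) The guarantee for Algorithm 1 is asymptotic, and its running time is a polynomial of high degree. We report no experiments and claim no practical advantage for the $5\times5$ blocks used in [1].

Several tools in the proofs are borrowed. Lower bounds by moment matching follow [11]. Searching over thin strips is related to filament detection [12]. Powers of reproducing filters appear in [8] and [9], and the use of the Christoffel function follows [9]. The product kernel in Appendix C is of Ingham's type [13]. Cutting an algebraic curve at the zeros of its derivatives is the technique of [14] and [15].

## V. CONCLUSION

Under the block redundancy assumption, with Gaussian noise and $L\le n/8$, the noise variance of a square image can be estimated with relative error $1/n+r/n^2+(r/(Ln))^{3/2}$ and no better, up to logarithms. In particular, blocks with up to $N^{1/3}$ pixels cost at most a logarithmic factor compared with observing pure noise. For blocks in a hyperplane, a loss beyond that size is unavoidable, but it is polynomially smaller than the loss of the smallest PCA eigenvalue.

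## APPENDIX A
## PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2

We use three published facts.

- **(F1)** Every pair of commuting complex matrices is a limit of simultaneously diagonalizable pairs [16].
- **(F2)** A family of $K$ real polynomials of degree at most $D$ in $p$ variables has at most $(CDK)^p$ sign patterns in $\{-,0,+\}^K$ [17].
- **(F3)** For $K\ge2$ orthogonal projectors $P_j$ of rank at most $\rho$,
$$\mathbf E\max_j\big|\|P_j\mathbf z\|^2-\operatorname{rank}P_j\big|\le C\big(\sqrt{\rho\ln K}+\ln K\big).$$
This follows from the $\chi^2$ tail bounds in [18] and a union bound.

*Proof of Lemma 1:* If $r\ge L^2/2$, then $\ell=L$, and any nonzero $g$ orthogonal to all blocks works. Assume that $r<L^2/2$.

*Step 1: the common factor.* Let $\mathcal S_j$ be the space of complex forms of degree $j$ in $X_0,X_1,X_2$. Define a linear functional on $\mathcal S_{n-1}$ by
$$\mathcal L(X_0^{n-1-t_1-t_2}X_1^{t_1}X_2^{t_2})=x_t.$$
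Let $W=\{F\in\mathcal S_{L-1}:\mathcal L(F\mathcal S_{n-L})=0\}$. Each monomial in $\mathcal S_{n-L}$ imposes orthogonality of the coefficients of $F$ to one block. Hence $W$ has codimension at most $r$, and $W\ne0$.

Let $g$ be the greatest common divisor of $W$. It can be chosen real, since $W$ has a real basis. Put $a=\deg g$ and $\alpha=L-1-a$. Then $W=gW'$, where $W'\subset\mathcal S_\alpha$ has codimension at most $r$. Moreover,
$$r\ge\dim\mathcal S_{L-1}-\dim\mathcal S_\alpha\ge aL/2.$$
Thus $a<\ell$, and the coefficients of $g$ form an $\ell\times\ell$ filter.

Put $\beta=n-1-a$, and define $\mathcal L'(F)=\mathcal L(gF)$ on $\mathcal S_\beta$. This functional vanishes on $W'\mathcal S_{\beta-\alpha}$. We claim that it is a limit of linear combinations of at most $4r$ point evaluations. If $\alpha=0$, then $\mathcal L'=0$, so assume that $\alpha\ge1$.

*Step 2: a quotient algebra.* Since $W'$ has no common factor, it contains coprime forms $f_1,f_2$. Choose a projective line that misses their finitely many common zeros, and take it as the line at infinity. Then $\mathcal S_j$ becomes the space of polynomials in two variables $U_1,U_2$ of degree at most $j$. The degree-$\alpha$ parts $\bar f_1,\bar f_2$ are coprime binary forms. This has two consequences.

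(i) Every polynomial is congruent modulo $(f_1,f_2)$ to one of degree at most $2\alpha-2$. Indeed, the Sylvester matrix of $\bar f_1,\bar f_2$ is invertible, so they generate all binary forms of degree at least $2\alpha-1$.

(ii) Every $F\in(f_1,f_2)$ can be written as $A_1f_1+A_2f_2$ with $\deg A_i\le\deg F-\alpha$. Indeed, in a representation of larger degree the top parts cancel, so they equal $(B\bar f_2,-B\bar f_1)$ for some $B$. Subtracting $(Bf_2,-Bf_1)$ lowers the degree.

Let $\mathcal I$ be the ideal generated by $W'$, and let $F\in\mathcal I$ have degree at most $\beta$. By (i), $F=\sum_i w_iB_i+F'$, where $w_i\in W'$, $\deg B_i\le2\alpha-2\le\beta-\alpha$, and $F'\in(f_1,f_2)$. Since $\deg F'\le\beta$, statement (ii) gives $\mathcal L'(F)=0$. Thus $\mathcal L'$ factors through $\mathcal A=\mathbb C[U_1,U_2]/\mathcal I$.

*Step 3: its dimension.* Take the standard monomials of $\mathcal I$ for a degree-compatible order. They form a basis of $\mathcal A$, are closed under taking divisors, and have degree at most $2\alpha-2$ by (i). Those of degree at most $\alpha$ are independent modulo $W'$, so there are at most $r$ of them.

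Halving both exponents and rounding down sends every standard monomial to one of these, and this map is at most four-to-one. Hence $\dim\mathcal A\le4r$.

*Step 4: exponentials.* Let $Z_1,Z_2$ be the commuting matrices of multiplication by $U_1,U_2$ on $\mathcal A$. Then $\mathcal L'(F)=\mathbf b^{\rm T}F(Z_1,Z_2)\mathbf e$ for fixed vectors $\mathbf b,\mathbf e$. The claim of Step 1 now follows from (F1).

After perturbing and rescaling the evaluation points, we may assume that $X_0=1$ and $g\ne0$ at each of them. Divide each weight by the value of $g$ at its point. This gives images $\mathbf e_j$, each a combination of at most $4r$ exponentials $\zeta^t$, such that $C_g(\mathbf x-\mathbf e_j)\to0$ on $[n']^2$. All required shifts are covered because $2(n'-\ell)\le\beta$. Taking real parts yields $\operatorname{dist}(\mathbf x-\operatorname{Re}\mathbf e_j,\ker C_g)\to0$. ∎

*Lemma 2:* Let $B(\theta)$ be a real matrix with $\nu\ge2$ rows whose entries are polynomials of degree at most $\nu^3$ in $\theta\in\mathbb R^p$. The projectors onto the column spaces of $B(\theta)$ can be divided into at most $\nu^{Cp}$ classes of diameter at most $\nu^{-2}$ in the spectral norm.

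*Proof:* Fix the rank $\rho$ of $G=BB^{\rm T}$, and write $\det(tI-G)=t^{\nu-\rho}\chi(t)$. The projector onto $\ker G$ is $\chi(G)/\chi(0)$. Its entries are determined to within $\nu^{-3}$ by the signs of $\chi(0)$ and of
$$\chi(G)_{ij}-h\nu^{-3}\chi(0),\qquad h\in\mathbb Z,\ |h|\le\nu^3.$$
These are at most $\nu^C$ polynomials in $\theta$ of degree at most $\nu^C$. Apply (F2) and sum over $\rho$. ∎

*Proof of the upper bounds:* Work on $[n']^d$. Let $\nu=(n')^d$ and
$$\rho=\dim\ker C_g=\nu-(n'-\ell+1)^d\le d\ell n^{d-1}.$$
Let $P_g$ project onto $\ker C_g$. Let $Q_\theta$ project onto the orthogonal complement of $\ker C_g$ in $V_\theta+\mathbb R\mathbf x$, so that $\operatorname{rank}Q_\theta\le2s+1$. Put
$$\Delta_1=\sup_g\big|\|P_g\mathbf z\|^2-\rho\big|,\qquad \Delta_2=\sup_\theta\|Q_\theta\mathbf z\|^2.$$
Then
$$\|\mathbf z\|^2-\rho-\Delta_1-\Delta_2\le\sigma^{-2}\inf_\theta\operatorname{dist}^2(\mathbf y,V_\theta)\le\|\mathbf z\|^2-\rho+\Delta_1.$$
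The left inequality follows by enlarging $V_\theta$ to $V_\theta+\mathbb R\mathbf x$. The right one holds because $\mathbf x$ is arbitrarily close to some $V_\theta$, and $V_\theta\supset\ker C_g$.

The space $\ker C_g$ is the column space of the polynomial matrix
$$\det(C_gC_g^{\rm T})I-C_g^{\rm T}\operatorname{adj}(C_gC_g^{\rm T})C_g.$$
Lemma 2 therefore applies to $P_g$ with $p=\ell^d$, and to $P_g+Q_\theta$ with $p=\ell^d+2ds$. For $Q_\theta$, use the common refinement of the two partitions. Applying (F3) to one representative of each class gives
$$\mathbf E\Delta_1\le C\big(\sqrt{\rho\ell^d\Lambda}+\ell^d\Lambda\big),\qquad \mathbf E\Delta_2\le C(\ell^d+s)\Lambda.$$
Since $\nu-\rho\ge cn^d$ and $\mathbf E\big|\|\mathbf z\|^2-\nu\big|\le\sqrt{2\nu}$,
$$\mathbf E|\hat\sigma_{\rm LS}^2/\sigma^2-1|\le C\big(n^{-d/2}+\Lambda(\ell/n)^{(d+1)/2}+\Lambda s/n^d\big).$$
Substituting the two choices of $(\ell,s)$ proves both upper bounds. ∎

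## APPENDIX B
## PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2

We first hide a change of the noise variance in a few groups of coefficients. We then build a small filter whose frequency response vanishes very close to all these groups.

*Lemma 3:* Divide an orthonormal basis of $\mathbb R^{n^d}$ into groups of size at most $D$, and let $0<\varepsilon\le1$. There are random images $\mathbf x_0,\mathbf x_1$, independent of $\mathbf z$, and variances
$$\sigma_0^2=1,\qquad 1+\frac{c\varepsilon}{\Lambda^2\sqrt D}\le\sigma_1^2\le2$$
with the following properties.

1) In each $\mathbf x_i$, the groups are nonzero independently, each with probability at most $\varepsilon$. Every coefficient has second moment at most 1.
2) The laws of $\mathbf x_0+\sigma_0\mathbf z$ and $\mathbf x_1+\sigma_1\mathbf z$ are within $1/n$ in total variation.

*Proof:* Let $J=\lceil(d+1)\log_2n\rceil$, $\tau_0=0$, and $\tau_1=\varepsilon/(4J^2)$. For polynomials $f$ of degree at most $J$, Markov's inequality states that $\max_{[0,1]}|f'|\le2J^2\max_{[0,1]}|f|$. It gives
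$$\max_{[0,1]}|f|\le2\max_{[\tau_1,1]}|f|,\qquad |f(0)-f(\tau_1)|\le\varepsilon\max_{[\tau_1,1]}|f|.$$
By the Hahn–Banach theorem, the functional $f(0)-f(\tau_1)$ is represented by a signed measure $\pi_+-\pi_-$ on $[\tau_1,1]$ with total variation at most $\varepsilon$. Taking $f=1$ shows that $\pi_+$ and $\pi_-$ have equal mass.

Normalize $\delta_0+\pi_-$ and $\delta_{\tau_1}+\pi_+$ to probability measures $\mu_0$ and $\mu_1$. Their first $J$ moments agree. Each $\mu_i$ is supported on $[\tau_i,1]$ and has mass at least $1-\varepsilon$ at $\tau_i$.

Put $a=1/(2\sqrt D)$ and $\sigma_i^2=1+a\tau_i$. Independently for each group, draw $U\sim\mu_i$ and give $\mathbf x_i$ independent $\mathcal N(0,a(U-\tau_i))$ coefficients. Given $U$, the noisy coefficients of the group have law $\mathcal N(0,(1+aU)I)$.

For a group of size $D'\le D$, let $f_U$ be the density of this law relative to $\mathcal N(0,I)$. In $L^2(\mathcal N(0,I))$,
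$$\langle f_U,f_{U'}\rangle=(1-a^2UU')^{-D'/2}.$$
Write $m_{ij}$ for the $j$th moment of $\mu_i$. The squared $L^2$ distance between the two mixtures is
$$\sum_{j>J}\binom{D'/2+j-1}{j}a^{2j}(m_{0j}-m_{1j})^2\le\sum_{j>J}(Da^2)^j\le4^{-J}.$$
Summing over the groups bounds the total variation distance by $n^d2^{-J}\le1/n$. ∎

For an integer $\mu\ge1$, let
$$\phi_\mu(\theta)=\Big(\frac{\sin(\mu\theta/2)}{\mu\sin(\theta/2)}\Big)^2.$$
This is an even trigonometric polynomial of degree $\mu-1$ with $\phi_\mu(0)=1$. For $|\theta|\le\pi$,
$$0\le\phi_\mu(\theta)\le\min\big(1,\pi^2/(\mu\theta)^2\big).\tag{6}$$

Let $\mathbf c_j$, $j\in[n]^d$, be the orthonormal discrete cosine basis. Thus $\mathbf c_j$ is a multiple of
$$t\mapsto\prod_{i=1}^d\cos\big(\xi_i(t_i+1/2)\big)\tag{7}$$
with $\xi=\pi j/n$. Let $H$ be a real trigonometric polynomial that is even in every variable. Its coefficient filter annihilates (7) whenever $H(\xi)=0$.

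For an integer $b\le n$, divide $[n]$ into consecutive intervals with lengths between $b$ and $2b$. Products of these intervals are called *cells*. A *plate* is the part of a cell with a given last coordinate, called its height.

*Lemma 4:* Select at most $K\ge1$ plates in each cell. There is a nonzero filter with side at most $CK\Lambda n/b$ such that every $\mathbf c_j$ with $j$ in a selected plate is within $Cn^{-d-1}$ of an image annihilated by the filter.

*Proof:* We may assume that $K\le2b$. Put $\eta=n^{-d-2}$, $\mu=\lceil3n/b\rceil$, and $p=\lceil C_0K\Lambda\rceil$. Color the intervals alternately with two colors, which gives $2^d$ colors of cells. For an interval $I$, let
$$\psi_I(\theta)=\sum_{h\in I}\big(\phi_\mu^p(\theta-\pi h/n)+\phi_\mu^p(\theta+\pi h/n)\big).$$
Then $0\le\psi_I\le2n$. Suppose that $|\theta-\pi h'/n|\le\eta$.

- If $h'\in I$, Bernstein's inequality gives $\psi_I(\theta)\ge1-p\mu\eta\ge1/2$.
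- If $h'$ lies in another interval of the same color, all arguments of $\phi_\mu$ are at distance at least $\pi b/n$ from $2\pi\mathbb Z$. By (6), $\psi_I(\theta)\le2ne^{-2p}$.

For a cell $Q=I_1\times\dots\times I_d$, let
$$f_Q(\theta)=\prod_h\big(\cos\theta-\cos(\pi h/n)\big),$$
where $h$ runs over its selected nonzero heights. We have $|f_Q|\le2^K$. For each such $h$, the two values $f_Q(\pi h/n\pm\eta)$ have opposite signs. Their moduli are at least $\eta^{2K}$, since every factor has modulus at least $2\eta/(\pi n)\ge\eta^2$.

For each color that has a selected plate of nonzero height, form the sum over all cells of that color,
$$\sum_Q f_Q(\xi_d)\prod_{i=1}^d\psi_{I_i}(\xi_i).\tag{8}$$
Let $j$ belong to such a plate, and evaluate (8) at $\pi j/n\pm(0,\dots,0,\eta)$. The cell containing $j$ contributes at least $2^{-d}\eta^{2K}$ in modulus. The other cells together contribute at most $n^d2^K(2n)^de^{-2p}$, which is smaller if $C_0$ is large enough. So (8) changes sign and has a zero between these two points.

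Let $H$ be the product of $1-\cos\xi_d$ and all the polynomials (8). It is nonzero, even in every variable, and has degree at most $CK\Lambda n/b$. For every selected $j$, including those of height zero, it vanishes at a point obtained by moving the last coordinate of $\pi j/n$ by at most $\eta$. This change of frequency moves $\mathbf c_j$ by at most $Cn\eta$. ∎

*Proof of the lower bounds:* It suffices to construct two priors on admissible images, with noise variances in $[1,2]$ differing by $\Delta$, whose observation laws are within $1/3$ in total variation. Any estimator then has relative error at least $\Delta/4$ with probability at least $1/3$ for some admissible image. We give three constructions.

*1) Pure noise.* Taking $\mathbf x=0$ gives $\Delta=cn^{-d/2}$.

*2) Plates.* Let $C_1\Lambda^2\le\ell\le L$, where $C_1$ is a large constant. Put
$$b=\lceil C_1n\Lambda^2/\ell\rceil,\qquad \varepsilon=\Lambda/b,\qquad K=\lceil(d+5)\Lambda\rceil.$$
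Apply Lemma 3 with the plates as groups, so that $D=(2b)^{d-1}$. A given cell has more than $K$ nonzero plates with probability at most $e^{-K+2(e-1)\Lambda}\le n^{-d-1}$. If this happens in any cell, replace the image by zero.

Otherwise, replace each basis image by its approximation from Lemma 4. The result is annihilated by a filter of side $\ell$. This replacement changes the image by at most $C/n$ in expected norm. The two modifications together change each observation law by $O(1/n)$ in total variation. The separation is
$$\Delta\ge c\Lambda^{-1}b^{-(d+1)/2}\ge c\Lambda^{-d-2}(\ell/n)^{(d+1)/2}.$$

The shifts of the filter inside one block are linearly independent. The blocks therefore span at most $L^d-(L-\ell+1)^d$ dimensions.

- For Theorem 1, take $\ell=\lfloor r/(2L)\rfloor$. The dimension is at most $2L\ell\le r$.
- For Theorem 2, take $\ell=\lfloor L/(2d)\rfloor+1$. The dimension is at most $M/2\le r$.

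If this $\ell$ is below $C_1\Lambda^2$, the first construction already gives the required term.

*3) Points, for $d=2$.* Apply Lemma 3 to single cosine coefficients, with $\varepsilon=r/(40n^2)$. The blocks of each $\mathbf c_j$ span at most four dimensions. More than $r/4$ coefficients are nonzero with probability at most $1/10$, and in that case we replace the image by zero. The total variation distance is then at most $1/5+1/n$, and $\Delta\ge cr/(n^2\Lambda^2)$.

For $d=2$, all these priors satisfy $\|\mathbf x\|\le n^2$ with probability $1-o(1)$. Replacing the remaining images by zero proves the last assertion of Theorem 1. ∎

## APPENDIX C
## PROOF OF THEOREM 3

We show that the spectrum of $\mathbf x$ is negligible outside a small set, and that this set is a disjoint union of few strips.

Let $n'$ and $\ell$ be as in (2), with $L\le n/\Lambda^8$, and put $A=\lfloor n/\Lambda^6\rfloor$. Measures of subsets of the torus are normalized. Degrees of trigonometric polynomials refer to each variable separately.

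*Lemma 5:* Let $\mathbf x\in V_\theta$. There are a real trigonometric polynomial $P$ of degree less than $\ell$ and a set $B$ with the following properties.

1) The set $\{P\ge0\}$ has measure at most $C\ell\Lambda/A$.
2) The set $B$ has measure at most $16r/A^2$.
3) If $P(\xi^0)<0$, $\xi^0\notin B$, and $\|\omega-\xi^0\|_\infty\le2\pi/q$, then $|\hat x(\omega)|\le e^{-c\Lambda^2}\|\mathbf x\|$.

*Proof:* *Step 1: the polynomial $P$.* For a periodic function of one variable, define
$$(Ef)(\vartheta)=A\int_{-\pi}^{\pi}f(\vartheta+\eta)e^{-4A|\eta|}\,d\eta.$$
Let $f\ge0$ be a nonzero trigonometric polynomial of degree less than $\ell$. By the Fejér–Riesz theorem, $f(\vartheta)=\mathrm{const}\cdot\prod_j|e^{i\vartheta}-b_j|^2$, with fewer than $\ell$ factors. Hence
$$f(\vartheta+\eta)\le f(\vartheta)e^{2|\eta|\Sigma(\vartheta)},\qquad \Sigma(\vartheta)=\sum_j|e^{i\vartheta}-b_j|^{-1}.$$
It follows that $Ef\le f$ wherever $\Sigma\le A$. Each summand of $\Sigma$, truncated at $A$, has integral at most $C\Lambda$. So $\{\Sigma>A\}$ has measure at most $C\ell\Lambda/A$.

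Let $H(\xi)=\sum_ag_ae^{ia\cdot\xi}$, let $E_i$ act on the $i$th variable, and put
$$P=E_1E_2|H|^2-2|H|^2.$$
The operators $E_i$ preserve nonnegativity and do not increase degrees. By Fubini's theorem,
$$E_1E_2|H|^2\le E_2|H|^2\le|H|^2$$
outside a set of measure $C\ell\Lambda/A$. Since $H\ne0$ almost everywhere, property 1) follows.

*Step 2: the set $B$.* Consider the polynomials $G(\zeta)=\sum_{t\in[A]^2}G_t\zeta^t$ that vanish at all points $\zeta_j$ and $\bar\zeta_j$. They form a space of dimension at least $A^2-8r$. We regard them as functions of $\xi$ through $\zeta=(e^{i\xi_1},e^{i\xi_2})$.

Let $\Gamma(\xi)$ be the maximum of $|G(\xi)|^2$ over this space subject to $\sum_t|G_t|^2=1$. Then $\Gamma\le A^2$. Also, $\Gamma$ is the sum of the squared moduli of an orthonormal basis, so its mean is at least $A^2-8r$. The set $B=\{\Gamma<A^2/2\}$ therefore has property 2).

*Step 3: an annihilator that is large at $\xi^0$.* Let
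$$K=\prod_{j=1}^{4A}\phi^2_{\lceil9A/j\rceil}.$$
Its degree is at most $CA\Lambda$, and $K(0)=1$. By (6), every factor with $j\le A|\eta|$ is at most $e^{-4}$ at $\eta$. Hence $K(\eta)\le e^4e^{-4A|\eta|}$ for $|\eta|\le\pi$. Put
$$f(\xi)=|H(\xi)|^2K(\xi_1-\xi_1^0)K(\xi_2-\xi_2^0).$$
Since $P(\xi^0)<0$, we have $f(\xi^0)>0$, and the mean of $f$ is at most
$$CA^{-2}\big(E_1E_2|H|^2\big)(\xi^0)\le CA^{-2}f(\xi^0).$$
The function $f$ has at most $C(A\Lambda)^2$ nonzero Fourier coefficients, each bounded by its mean. Thus $\max f\le C\Lambda^2f(\xi^0)$.

Choose $G$ attaining $\Gamma(\xi^0)$, and let
$$\psi=\frac{f\,|G|^2}{A^2\max f}.$$
This trigonometric polynomial is divisible by $HG$ and has degree at most $Cn/\Lambda^5$. It satisfies $0\le\psi\le1$ and $\psi(\xi^0)\ge c/\Lambda^2$. By Bernstein's inequality, it changes by at most $C/\Lambda^3$ over distances $O(\Lambda^2/n)$. Therefore
$$\psi(\xi)\ge c/\Lambda^2\quad\text{if }\|\xi-\omega\|_\infty\le\Lambda^2/n.\tag{9}$$

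*Step 4: leakage.* For $F(\xi)=\sum_{t\in[n']^2}F_te^{it\cdot\xi}$, write $\langle F,\mathbf x\rangle=\sum_tF_tx_t$. By Parseval's identity, $|\langle F,\mathbf x\rangle|\le\|\mathbf x\|\max|F|$. Moreover,
$$\langle HGF',\mathbf x\rangle=0\tag{10}$$
whenever the coefficients of $F'$ are supported in $[n'-\ell-A]^2$. Indeed, the factor $H$ annihilates the component of $\mathbf x$ in $\ker C_g$, and $G$ annihilates the exponentials.

We have $\hat x(\omega)=\langle F_\omega,\mathbf x\rangle$, where
$$F_\omega(\xi)=\sum_tw(t_1)w(t_2)e^{it\cdot(\xi-\omega)}.$$
The window $w_0$ is a Gaussian of width $n/\Lambda$ with truncation error $O(e^{-c\Lambda^2})$. By Poisson summation, the denominator in the definition of $w$ is constant up to a relative error $O(e^{-c\Lambda^2})$. A second application of Poisson summation shows that $|F_\omega|\le e^{-c\Lambda^2}$ outside the neighborhood in (9). Everywhere, $|F_\omega|\le n$.

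With $J=\lceil\Lambda^4\rceil$, these bounds and (9) give
$$\max|(1-\psi)^JF_\omega|\le e^{-c\Lambda^2}.$$
On the other hand, $F_\omega-(1-\psi)^JF_\omega=HGF'$, where the coefficients of $F'$ lie within $Cn/\Lambda$ of the square $[n/8,3n/8]^2$. So (10) applies, and property 3) follows. ∎

*Lemma 6:* Let $P$ be a real trigonometric polynomial of degree at most $\ell$, and let $\eta=\ell/n^2$. Call $\omega\in\Omega$ *exceptional* if $P$ has a zero on $\{\omega_1\}\times[\omega_2-\eta,\omega_2+\eta]$. If there are $O(\ell^2)$ exceptional points, then $\{\omega\in\Omega:P(\omega)\ge0\}$ is a disjoint union of at most $C\Lambda\ell^2(n/\ell)^{2/k}$ strips.

*Proof:* In the coordinates $(u,v)$, the function $p=(1+u^2)^\ell(1+v^2)^\ell P$ is a polynomial of degree at most $D=4\ell$. Call a point of $\Omega$ *deep* if $P>0$ there and it is not exceptional. Then $p>0$ on the closed vertical segment of half-length $\eta/2$ around each deep point.

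This property survives small perturbations of $p$. So does the inequality $p<0$ at the points of $\Omega$ where it holds. We may therefore assume that $p$ has degree $D$, is irreducible over $\mathbb C$, and defines a nonsingular curve.

It suffices to cover the deep points by disjoint strips contained in $\{p>0\}$. All remaining points with $P\ge0$ are exceptional and can be added as single-point strips.

*Step 1: cells.* On a branch $v=f(u)$ of the curve, implicit differentiation gives
$$f^{(j)}=Q_j/(\partial_vp)^{2j-1},$$
where $Q_j$ is a polynomial of degree at most $2jD$. Mark the points of the curve in $[0,1]^2$ at which one of the following holds:

- $\partial_vp=0$;
- $Dv$ is an integer;
- $Q_j=0$ for some $j\in\{k,k+1\}$ such that $p$ does not divide $Q_j$.

By Bézout's theorem, there are $O(D^2)$ marked points.

From each marked point, draw vertical segments upward and downward until they meet the curve or the boundary of the square. This is the usual vertical decomposition. It partitions the complement of the curve in $(0,1)^2$ into $O(D^2)$ open vertical segments and into cells
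$$\{u\in I,\ f_-(u)<v<f_+(u)\}.$$
Each $f_\pm$ is the constant 0, the constant 1, or a branch with no marked point over the open interval $I$.

There are $O(D^2)$ cells. Indeed, at most $D+1$ cells start at $u=0$. Every other cell has a marked point on its left side, and a marked point adjoins at most four cells. The sign of $p$ is constant on every cell and segment. The points of $\Omega$ on a segment, if any, already form a strip.

*Step 2: polynomial boundaries.* Let $f$ be a branch bounding a cell. Its oscillation is at most $1/D$. Neither $f^{(k)}$ nor $f^{(k+1)}$ changes sign, so $|f^{(k)}|$ is monotone.

Suppose that $u$ has distance $\rho$ from the endpoints of $I$. Take the $k$th finite difference of $f$ at $u$, with step $\rho/(2k)$, in the direction in which $|f^{(k)}|$ increases. This gives
$$\big(\rho/(2k)\big)^k|f^{(k)}(u)|\le2^k/D.$$

Divide the part of $I$ with $\rho\ge1/n$ into $O(\Lambda)$ intervals on which $\rho$ varies by at most a factor of two. Divide each of them into $\lceil C(D\eta)^{-1/k}\rceil$ equal pieces. On each piece, a Taylor polynomial of degree $k-1$ approximates $f$ within $\eta/8$.

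Move these approximations by $\eta/8$ toward the interior of the cell, and keep the boundaries 0 and 1 unchanged. The resulting strip lies in the cell and contains all its deep points over that piece. The two omitted ends of $I$ contain at most one column of $\Omega$ each, and hence need at most one strip each.

Since $D\eta=4\ell^2/n^2$, summing over the cells and segments on which $p>0$ proves the lemma. ∎

*Proof of Theorem 3:* For a fixed threshold $s$, the variables $Y_\omega(s)$ are independent. By Hoeffding's inequality and the bound on the number of strips, with probability at least $1-Cn^{-8}$,
$$\Big|\sum_{\omega\in S}\big(Y_\omega(s)-\mathbf EY_\omega(s)\big)\Big|\le\gamma_S\quad\text{for all strips }S.\tag{11}$$
We use (11) at two deterministic thresholds.

a) Let $\delta_0=9\gamma_\Omega/|\Omega|\le C\Lambda^{5/2}/n$ and $s_-=(1-\delta_0)\sigma^2\ln2$. Shifting a circular Gaussian cannot increase the probability of a disc centered at the origin. Hence, for every image $\mathbf x$,
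$$\mathbf EY_\omega(s_-)\le1-2^{-(1-\delta_0)}\le\tfrac12-\delta_0/4.$$
On the event (11), every feasible point of (4) satisfies
$$\sum_\omega a_\omega(Y_\omega-\mathbf EY_\omega)\le\gamma_\Omega+\sum_Sc_S\gamma_S.$$
Thus $T(s_-)\le-\delta_0|\Omega|/8+\gamma_\Omega<0$, and $\hat s>s_-$.

b) By Lemma 1, the restriction of $\mathbf x$ to $[n']^2$ is within $e^{-\Lambda^2}\sigma$ of an element of some $V_\theta$. Apply Lemma 5 to this element.

The polynomial $P$ is not identically zero, by property 1). It therefore has at most $2\ell$ zeros on almost every vertical circle. Consequently, the points within vertical distance $\eta=\ell/n^2$ of a zero form a set of measure at most $C\ell\eta$.

Average over shifts $\tau\in[0,2\pi/q)^2$ and use Markov's inequality. There is a shift for which $P(\cdot+\tau)$ has $O(\ell^2)$ exceptional points, and for which the sets
$$\Omega_1=\{\omega\in\Omega:P(\omega+\tau)\ge0\},\qquad \Omega_2=\{\omega\in\Omega:\omega+\tau\in B\}$$
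satisfy
$$|\Omega_1|\le C\ell n\Lambda^3,\qquad |\Omega_2|\le Cr\Lambda^8.$$
Both sizes are $o(|\Omega|)$, because $L\le n/\Lambda^8$. Outside $\Omega_1\cup\Omega_2$, Lemma 5 and the bound $\|\mathbf x\|\le n^\kappa\sigma$ give $|\hat x(\omega)|\le e^{-c\Lambda^2}\sigma$.

Partition $\Omega_1$ by Lemma 6, and partition $\Omega_2\setminus\Omega_1$ into single points. Call the resulting family of strips $\mathcal F$, and put
$$\delta=\frac{16}{|\Omega|}\Big(\gamma_\Omega+2\sum_{S\in\mathcal F}\gamma_S\Big).$$
By the Cauchy–Schwarz inequality,
$$\sum_{S\in\mathcal F}\gamma_S\le C\sqrt\Lambda\Big(\sqrt{\Lambda\ell^2(n/\ell)^{2/k}|\Omega_1|}+|\Omega_2|\Big).$$
Therefore
$$\frac1n\le\delta\le C\Big(\frac{\Lambda^{5/2}}n+\Lambda^{13/2}\Big(\frac\ell n\Big)^{3/2-1/k}+\Lambda^{25/2}\frac r{n^2}\Big)\le1.\tag{12}$$

Let $s_+=(1+\delta)\sigma^2\ln2$. For $\omega\notin\Omega_1\cup\Omega_2$,
$$\mathbf EY_\omega(s_+)\ge1-2^{-(1+\delta)}-Ce^{-c\Lambda^2}\ge\tfrac12+\delta/8.$$
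The choice $c_S=\mathbf 1\{S\in\mathcal F\}$ is feasible in (4). On the event (11), it gives
$$T(s_+)\ge\frac{\delta|\Omega|}{16}-\gamma_\Omega-2\sum_{S\in\mathcal F}\gamma_S=0.$$
Hence $s_-<\hat s\le s_+$ with probability at least $1-n^{-6}$. Since $\ell\le2r/L+1$ and $3/2-1/k\ge1$, bound (5) follows from (12). ∎
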